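# Finite Decoder Memory Can Turn Mutual Information Collapse into a Power Law in Linear-Gaussian $\beta$-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vu, Wan and Wei proved that a linear-Gaussian $\beta$-VAE with an unrestricted decoder covariance loses all latent information for every $\beta>1$. We determine how far this extends to autoregressive decoders that see only the previous $k\ge1$ of the $n$ coordinates. Let the data covariance have condition number at most $\kappa>1$, let the latent dimension be $m$, and put $\alpha=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$ and $N_m=\min\{n-k-1,mk\}$. We prove that the worst-case information between the observations and a globally optimal code is
$$\Theta\big(N_m\,\beta^{-1/\alpha}\big)\qquad\text{for }2\le\beta\le cN_1^{\alpha},$$
and that alternating optimization collapses from every initialization once $\beta>1+CN_1^\alpha$. All constants depend only on $\kappa$. In particular, at any fixed $\beta\ge2$, a single optimal latent can hold $\Theta(n)$ nats on data for which both diagonal and unrestricted decoders collapse. A second example shows that, for large enough $\kappa$, this can happen while the collapsed solution is locally stable.

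## 1 Introduction

The $\beta$-VAE (Higgins et al., 2017) multiplies the KL term of the evidence lower bound by a weight $\beta$. A large weight is meant to encourage disentanglement, but it can also erase the representation. Vu et al. (2026) call this *informational collapse* and analyze it in a linear-Gaussian model. They show that alternating optimization sends the encoder gain to zero whenever $\beta>1$. With an additional squared-error penalty of weight $\lambda$, their sufficient condition becomes $\beta>1+2\lambda\|\Sigma_y\|_2$.

Their argument relies on a cancellation that needs a fully learned decoder covariance. Such a decoder is an autoregressive model that sees every earlier coordinate. Restricting what the decoder sees is a standard remedy for collapse (Chen et al., 2017; Yang et al., 2017). We therefore ask how much of the theorem survives when the decoder has memory $k$.

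For well-conditioned data, one might expect only the constant to change. This is false for every $\kappa>1$. We construct data on which the optimal information decays only polynomially in $\beta$, and prove that no data with the same condition number retain more, up to a constant factor. For example, take $\kappa=3$, $k=\lfloor n/2\rfloor$ and one latent. The worst-case information is then of order $n/\beta^{3}$, from $\beta=2$ until $\beta$ is of order $n^{1/3}$.

**Summary of Contributions** (all for Gaussian data and linear encoders and decoders)

- **A Sharp Information Law:** We give matching worst-case bounds on the information at global minimizers, jointly in $n,k,m$ and $\beta$, for fixed $\kappa$ and $2\le\beta\le cN_1^\alpha$.
- **Collapse from Every Initialization:** The theorem of Vu et al. remains true after adding a term of order $N_1^\alpha$ to its threshold. This order is optimal in the worst case.
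- **Limits of Local Criteria:** On an explicit example, collapse is a strict, attracting local minimum, although every global minimizer retains $\Omega(n)$ nats.

## 2 Related Work

**Collapse Thresholds.** Lucas et al. (2019) and Wang & Ziyin (2022) relate collapse in linear VAEs with isotropic decoder noise to the data spectrum. Li et al. (2025) and Doutsas & Figliuzzi (2026) derive spectral criteria for the local stability of collapse in broader models. Dai et al. (2020) obtain suboptimal collapsed local minima from nonlinear decoders. We study global minimizers and all fixed points, and our suboptimal local minimum occurs in a linear model.

**Autoregressive Decoders.** Chen et al. (2017) argue that the latent code stores what the decoder cannot model locally, and Yang et al. (2017) vary the receptive field experimentally. Our bounds quantify this effect in the Gaussian case. The optimal banded precision used below is the classical band extension of Dym & Gohberg (1981), also known as a Vecchia (1988) approximation.

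**Prediction Theory and Trace Inequalities.** For stationary processes, the growth of finite prediction filters is Steklov's problem. Denisov (2016) proved that polynomial growth occurs for spectral densities bounded above and below, and recorded an upper bound due to Nazarov. His examples, like our nonstationary one, use fractional-power singularities. Our upper bounds adapt the sector argument for conjugate functions (see Pichorides, 1972) to matrices, using the tracial joint spectral measure of Heinävaara (2025). The geometric weights in our encoders follow the idea of Schalkwijk & Kailath (1966).

## 3 Linear-Gaussian Framework

### 3.1 Generative Model and Decoder Memory

As in Vu et al. (2026), Gaussian factors $v$ generate observations $y=\Gamma v+\tilde z\in\mathbb R^n$, with independent noise $\tilde z\sim\mathcal N(0,\sigma^2\mathbf I)$. Write $\Sigma=\Sigma_y=\Gamma\Sigma_v\Gamma^\top+\sigma^2\mathbf I$. Every positive definite $\Sigma$ arises in this way.

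The encoder is $x=By+w\in\mathbb R^m$, with independent $w\sim\mathcal N(0,\Sigma_w)$, and the prior is $\mathcal N(0,\mathbf I)$. The decoder is $\mathcal N(Ax,\Sigma_z)$. It has *memory $k$* if
$$(\Sigma_z^{-1})_{ij}=0\quad\text{whenever }|i-j|>k.$$
Equivalently, it predicts $y_i$ linearly from $x$ and the coordinates in the window $W_i=\{\max(1,i-k),\dots,i-1\}$. The case $k=0$ is a diagonal decoder, and $k=n-1$ is the model of Vu et al.

Fix $\kappa>1$ and assume throughout that $\Sigma$ has condition number at most $\kappa$. Define
$$\varphi=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac{2\varphi}{\pi},\qquad p=\frac1\alpha,\qquad N_m=\min\{n-k-1,\,mk\}.$$
Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

### 3.2 Variational Objective

For $\beta>1$ and $\lambda\ge0$, the objective is
$$\mathcal L=\mathbb E[-\log p_\theta(y|x)]+\beta\,\mathrm{KL}+\lambda\,\mathbb E\|y-Ax\|^2,$$
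where $\mathrm{KL}$ is the mean divergence of the encoder from the prior. To an encoder we associate
$$P=B^\top\Sigma_w^{-1}B,\qquad E=\operatorname{Cov}(y|x)=(\Sigma^{-1}+P)^{-1}.$$

Under $\mathcal N(0,E)$, regress coordinate $i$ on $W_i$. Let $s_i(E)^2$ be the residual variance, and let $r_i(E)$ be the coefficient vector of the normalized residual. Thus $r_i$ is supported on $W_i\cup\{i\}$, and
$$r_i^\top Er_i=1,\qquad (Er_i)_{W_i}=0,\qquad (r_i)_i=1/s_i,\qquad (Er_i)_i=s_i.\tag{1}$$
Set $K(E)=\sum_i r_ir_i^\top$ and
$$\ell=2I(x;y)=\log\frac{\det\Sigma}{\det E},\qquad g_i=2I(x;y_i\mid y_{W_i})=\log\frac{s_i(\Sigma)^2}{s_i(E)^2},\qquad g=\sum_i g_i.$$
Let $\bar{\mathcal L}(B,\Sigma_w)$ be the minimum of $\mathcal L$ over decoders with memory $k$. Its value at the collapsed encoder $(0,\mathbf I)$ is denoted by $\mathcal L_0$.

**Lemma 3.1** (Block Updates). *Let $0\le k\le n-1$ and $M=(\Sigma_z^{-1}+2\lambda\mathbf I)/\beta$. The unique optimal decoder for a given encoder, and the unique optimal encoder for a given decoder, are*
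$$A=EB^\top\Sigma_w^{-1},\quad\Sigma_z^{-1}=K(E);\qquad\quad \Sigma_w=(\mathbf I+A^\top MA)^{-1},\quad B=\Sigma_wA^\top M.\tag{2}$$
*Moreover,*
$$\bar{\mathcal L}-\mathcal L_0=\beta\,\mathrm{KL}-\tfrac12g-\lambda\operatorname{tr}(\Sigma-E),\qquad \mathrm{KL}\ge\tfrac12\ell.\tag{3}$$
*Whitening $x$ preserves $E$ and gives $\mathrm{KL}=\ell/2$. The sublevel sets of $\bar{\mathcal L}$ are compact, so global minimizers exist.*

*Proof.* See Appendix A.

*Alternating optimization* applies the two updates in (2) in turn. For $k=n-1$, it is Algorithm 1 of Vu et al.

### 3.3 The Information Law

With full memory, the chain rule gives $g=\ell$, and (3) explains why collapse occurs at $\beta>1$. With finite memory, the decoder can be paid repeatedly for the same information. The first theorem limits this effect.

**Theorem 3.2** (Window Inequality). *For $1\le k\le n-1$ and every linear-Gaussian encoder with $m$ latents,*
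$$\sum_{i=1}^n I(x;y_i\mid y_{W_i})\le I(x;y)+C\,N_m^{\alpha}\,I(x;y)^{1-\alpha}.$$

*Proof.* See Appendices B and C.

**Theorem 3.3** (Power Law). *Let $\lambda=0$ and $1\le k\le n-1$.*

*(a) For every $\Sigma$ with condition number at most $\kappa$ and every $\beta>1$, every global minimizer satisfies*
$$I(x;v)\le I(x;y)\le C\,N_m(\beta-1)^{-1/\alpha}.$$

*(b) There is such a $\Sigma$, depending only on $n,k,\kappa$, with the following property. For every $m\ge1$ and $1<\beta\le cN_1^\alpha$, every global minimizer satisfies*
$$I(x;y)\ge c\,N_m\,\beta^{-1/\alpha}.$$
*The same bound holds at every step of alternating optimization, for a nonempty open set of initializations.*

*Proof.* See Appendix D.

The two bounds match for $\beta\ge2$. The next theorem shows that the range of $\beta$ in (b) also has the optimal order.

**Theorem 3.4** (Collapse Beyond the Cutoff). *Let $1\le k\le n-1$, $\lambda\ge0$, and*
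$$\beta>1+2\lambda\|\Sigma\|_2+CN_1^\alpha.$$
*From every initialization, alternating optimization converges to $(B,\Sigma_w)=(0,\mathbf I)$, and $\|B\|_2$ decays exponentially.*

*Proof.* See Appendix E.

At $k=n-1$ we have $N_1=0$, which recovers both collapse conditions of Vu et al.

**Remark 3.5.** Our examples have unit diagonal and $\|\Sigma\|_2<2$. On such data, with $\lambda=0$ and $\beta\ge2$, a diagonal decoder also collapses from every initialization (Appendix E). Retained information is therefore not monotone in the decoder's memory.

## 4 Local Stability and Factor Information

### 4.1 Stable Collapse Can Be Far from Optimal

The information law cannot be read off a linearization at the collapsed point. The next example repeats each coordinate, with noise, one step beyond the decoder's reach.

**Proposition 4.1** (Echo Data). *Let $n=2N$, $k=N-1\ge1$, $m\ge1$, $\lambda=0$, and*
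$$\Sigma=\begin{pmatrix}\mathbf I_N&\varrho\mathbf I_N\\ \varrho\mathbf I_N&\mathbf I_N\end{pmatrix},\qquad\varrho=\frac{\kappa-1}{\kappa+1},\qquad 2\le\beta<\frac{(\kappa+1)^2}{4\kappa}.$$
*The collapsed encoder is a strict local minimizer of $\bar{\mathcal L}$ and attracts all nearby initializations. Nevertheless, there is $c'=c'(\kappa,\beta)>0$ such that, for all large $n$, every global minimizer has $\bar{\mathcal L}\le\mathcal L_0-c'n$ and $I(x;y)\ge c'n$.*

*Proof.* See Appendix F.

### 4.2 Information About the Factors

The objective depends on $\Gamma,\Sigma_v,\sigma$ only through $\Sigma$, while
$$I(x;v)=\tfrac12\log\frac{\det(\mathbf I+\Sigma P)}{\det(\mathbf I+\sigma^2P)}\le\frac m2\log\frac{\|\Sigma\|_2}{\sigma^2}.$$
The minimizers form a compact set. Hence, if the covariance in Theorem 3.3(b) is realized with sufficiently small $\sigma$, the lower bound also holds for $I(x;v)$ at every minimizer, with $c$ halved.

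If instead $\sigma^2$ is half the least eigenvalue of $\Sigma$ and $m=1$, then $I(x;v)\le\frac12\log(2\kappa)$. An optimal latent can thus carry $\Theta(n)$ nats, of which only $O(1)$ concern the factors.

## 5 Conclusion

Immediate collapse at $\beta>1$ depends on an unrestricted decoder covariance. With finite memory, its worst-case replacement is a power law with exponent $1/\alpha$, followed by collapse at order $N_1^\alpha$. These results concern population objectives, Gaussian data and linear maps, and they measure information rather than disentanglement scores. We have not determined the corresponding laws for stationary data or two-dimensional receptive fields.

## A Proof of Lemma 3.1

Let $\Sigma_x=\operatorname{Cov}(x)$ and $A_*=\Sigma B^\top\Sigma_x^{-1}=EB^\top\Sigma_w^{-1}$. Since
$$\operatorname{Cov}(y-Ax)=E+(A-A_*)\Sigma_x(A-A_*)^\top,$$
the optimal gain is $A_*$.

By banded Cholesky factorization, the admissible precisions are exactly $K=\sum_i u_iu_i^\top$, with $u_i$ supported on $W_i\cup\{i\}$ and $(u_i)_i>0$. Then
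$$\operatorname{tr}(KE)-\log\det K=\sum_i\big[u_i^\top Eu_i-2\log(u_i)_i\big].$$
The $i$th term is uniquely minimized at $r_i(E)$, with value $1+\log s_i(E)^2$. This gives the decoder update and the identity in (3).

For a fixed decoder, $2\mathcal L/\beta$ equals a constant plus
$$\operatorname{tr}\big[(\mathbf I+A^\top MA)(B\Sigma B^\top+\Sigma_w)\big]-2\operatorname{tr}(A^\top M\Sigma B^\top)-\log\det\Sigma_w.$$
This is strictly convex, and its critical point is the encoder in (2). The claims about $\mathrm{KL}$ follow from
$$2\,\mathrm{KL}=\operatorname{tr}\Sigma_x-\log\det\Sigma_w-m=\ell+(\operatorname{tr}\Sigma_x-\log\det\Sigma_x-m).$$

Finally, put $h_i=2I(x;y_i\mid y_1,\dots,y_{i-1})\ge0$, so that $\sum_i h_i=\ell$. Conditional variances of a coordinate under $\Sigma$ lie between its extreme eigenvalues, and further conditioning decreases variances under $E$. Therefore
$$g_i\le h_i+\log\kappa.\tag{4}$$
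Hence $\bar{\mathcal L}\ge(\beta-1)\mathrm{KL}-\text{const}$. The function $\bar{\mathcal L}$ is continuous, and $\mathrm{KL}$ has compact sublevel sets in $\mathbb R^{m\times n}\times\mathbb S^m_{++}$. $\square$

## B Spectra of Residual Correlations

Scalar functions of Hermitian matrices are defined spectrally, with $u_\pm=\max(\pm u,0)$. For $X,Z\succeq0$ and $T>0$, the relation $Z\preceq T\mathbf I+(Z-T)_+$ gives
$$\operatorname{tr}(XZ)\le T\operatorname{tr}X+\|X\|_2\operatorname{tr}(Z-T)_+.\tag{5}$$

### B.1 A Trace Inequality

We use the following result.

**Theorem** (Heinävaara, 2025, Theorem 1.4). *For Hermitian matrices $G,H$ of equal size, there is a positive measure $\mu$ on $\mathbb R^2$ such that, for all real $t_1,t_2$ and all measurable $h$ with $h(u)/u$ locally integrable,*
$$\int h(at_1+bt_2)\,d\mu(a,b)=\operatorname{tr}\tilde h(t_1G+t_2H),\qquad \tilde h(u)=\int_0^1h(su)\frac{1-s}{s}\,ds.$$

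**Lemma B.1.** *Let $G\succeq0$ be a real $N\times N$ matrix with unit diagonal. Put $\Omega_{ij}=\operatorname{sgn}(j-i)G_{ij}$ and $Q=G\sin\varphi+\mathrm i\,\Omega\cos\varphi$. There is $C_1=C_1(\kappa)$ such that, for all $T>0$,*
$$\operatorname{tr}(G-T)_+\le C_1\big[NT^{1-p}+\operatorname{tr}\min(Q_-,T)\big].$$

*Proof.* Take the measure $\mu$ for $G$ and $H=-\mathrm i\Omega$, and write $\zeta=a+\mathrm ib$. Testing with $u_-$, with $|u|\mathbf 1\{|u|>\|G\|_2+\|H\|_2\}$, and with $|u|$ shows that $\mu$ has bounded support in $\{a\ge0\}$ and that $\int|\zeta|\,d\mu<\infty$.

For $h(u)=u^j$ with $j\ge1$, both sides of the identity are polynomials in $(t_1,t_2)$, so we may substitute $(1,\mathrm i)$. The matrix $G+\mathrm iH=G+\Omega$ is triangular with unit diagonal. Consequently,
$$\int f\,d\mu=N\int_0^1f(s)\frac{1-s}{s}\,ds\tag{6}$$
for $f=\zeta^j$. By uniform polynomial approximation on a half-disk, (6) holds whenever $f(\zeta)/\zeta$ is continuous on $\{a\ge0\}$ and holomorphic inside.

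Consider
$$f(\zeta)=(\zeta+p+1)\Big(\frac{\zeta}{1+\zeta}\Big)^p.$$
It has the following properties on $\{a\ge0\}$.

1. If $0\le\arg\zeta\le\varphi$, then $0\le\arg(\zeta+p+1)\le\arg(1+\zeta)\le\arg\zeta$. Thus $0\le\arg f\le p\varphi=\pi/2$. By symmetry, $\operatorname{Re}f\ge0$ on the sector $|\arg\zeta|\le\varphi$.
2. Since $f(\zeta)=\zeta+1+O(1/|\zeta|)$, there is $\rho=\rho(p)$ with $\operatorname{Re}f\ge a$ for $|\zeta|>\rho$.
3. Since $p>1$, $f$ is $L$-Lipschitz on the half-disk $|\zeta|\le\rho$, for some $L=L(p)$.
4. For real $s\ge0$, $f(s)\le(p+1)s^p$.

A point of the half-disk outside the sector is at distance $|b|\cos\varphi-a\sin\varphi\le\rho$ from it, and its nearest point in the sector lies in the half-disk. Put $t=T/(2\rho)$ and $\psi(u)=|u|\mathbf 1\{-T/2\le u<0\}$. Properties 1–3 give
$$t\operatorname{Re}f(\zeta/t)\ge a\mathbf 1\{a>T/2\}-L\sum_\pm\psi(a\sin\varphi\pm b\cos\varphi).$$

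Integrate against $\mu$. By (6) and property 4, the left side gives at most $Nt^{1-p}$. For $h(u)=u\mathbf 1\{u>T/2\}$ and $u>T/2$, we have $\tilde h(u)=\frac u2(1-\frac T{2u})^2$. Hence $\tilde h(u)\ge\frac12(u-T)_+$ for all $u$. Also $\tilde\psi(u)\le\min(u_-,T)$. The matrices $G\sin\varphi\pm H\cos\varphi$ are $\bar Q$ and $Q$, which have the same spectrum. Thus
$$\tfrac12\operatorname{tr}(G-T)_+\le Nt^{1-p}+2L\operatorname{tr}\min(Q_-,T).\qquad\square$$

### B.2 Residuals in One Block

In the rest of this appendix and in Appendix C, rescale $y$ so that $\mathbf I\preceq\Sigma\preceq\kappa\mathbf I$.

Split $\{k+2,\dots,n\}$ into consecutive intervals $J^+$ of length $k$, the last possibly shorter. Let $J^-$ consist of the $k$ indices preceding $J^+$, and call $S=J^-\cup J^+$ a *block*. Then $|J^+|\le N_1$, and each index lies in at most two blocks. For any index set $S$, write $E_S$ for the principal submatrix and put
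$$q_S=\operatorname{tr}(\mathbf I-\Sigma_S^{-1}E_S),\qquad \ell_S=\log\frac{\det\Sigma_S}{\det E_S}=2I(x;y_S).$$
The next lemma places no bound on the condition number of $E$. This matters because a single precise latent can make $E$ nearly singular.

**Lemma B.2.** *Let $0\prec E\preceq\Sigma$. For a block $S$, let $R$ have columns $r_i(E)\in\mathbb R^S$ for $i\in J^+$, and let $G=R^\top E_SR$. For all $T>0$,*
$$\operatorname{tr}(G-T)_+\le C\big(|J^+|\,T^{1-p}+Tq_S\big).$$

*Proof.* Restrict all matrices to $S$, and let $\Pi^\pm$ project onto $J^\pm$. Take $i,j\in J^+$. If $j<i$, then $\Pi^+r_j$ is supported in $W_i$. If $j\ge i$, then $\Pi^-r_j$ is supported in $W_i$. With $\Omega,Q$ as in Lemma B.1, (1) therefore gives
$$R^\top E(\Pi^+-\Pi^-)R=\mathbf I+\Omega.$$
Taking antisymmetric parts yields $Q=R^\top\Theta(E)R$, where
$$\Theta(E)=\begin{pmatrix}E_{--}\sin\varphi&\omega E_{-+}\\ \bar\omega E_{+-}&E_{++}\sin\varphi\end{pmatrix},\qquad\omega=\sin\varphi+\mathrm i\cos\varphi.$$
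For the unitaries $U=\operatorname{diag}(\omega\mathbf I,\mathbf I)$ and $U'=\operatorname{diag}(-\omega\mathbf I,\mathbf I)$,
$$\Theta(E)=\tfrac{1+\sin\varphi}{2}\,UEU^*-\tfrac{1-\sin\varphi}{2}\,U'EU'^*.$$
Since $1+\sin\varphi=\kappa(1-\sin\varphi)$, we have $\Theta(\Sigma)\succeq0$. Put $D=\Sigma-E\succeq0$. By linearity, $\Theta(E)\succeq-UDU^*$. Also $\operatorname{tr}D\le\kappa q_S$.

Let $\delta=\min\{1/2,1/(4C_1)\}$. Split $D=D_0+D_1$ into its spectral parts with eigenvalues at most $\delta$ and greater than $\delta$. The subspace
$$\mathcal V=\{u\in\mathbb C^{J^+}:D_1Ru=D_1U^*Ru=0\}$$
has codimension at most $2\operatorname{tr}D/\delta$. Let $R_0$ be the restriction of $R$ to $\mathcal V$, and let $G_0,Q_0$ be the compressions of $G,Q$ to $\mathcal V$. Then
$$G_0\succeq\tfrac12R_0^*R_0,\qquad Q_0\succeq-R_0^*UD_0U^*R_0.$$
By (5) at level $2T$ and eigenvalue interlacing,
$$\operatorname{tr}(Q_0)_-\le\operatorname{tr}(UD_0U^*R_0R_0^*)\le2T\operatorname{tr}D+2\delta\operatorname{tr}(G-T)_+.$$
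Interlacing also gives $\operatorname{tr}\min(Q_-,T)\le T\operatorname{codim}\mathcal V+\operatorname{tr}(Q_0)_-$. Insert these bounds into Lemma B.1. Since $2\delta C_1\le1/2$, the term $\operatorname{tr}(G-T)_+$ on the right can be absorbed on the left. $\square$

## C Proof of Theorem 3.2

### C.1 Localization

Put $Y=EPE=E-E\Sigma^{-1}E$ and $q=\operatorname{tr}(PE)=\operatorname{tr}(\mathbf I-\Sigma^{-1}E)$. The matrix $PE$ has rank at most $m$ and eigenvalues in $[0,1)$, so $q\le m$.

**Lemma C.1.** *For every index set $S$, the matrix $\hat Y_S=E_S^{-1/2}Y_SE_S^{-1/2}$ satisfies $0\preceq\hat Y_S\preceq\mathbf I$ and $\operatorname{tr}\hat Y_S\le q_S$. Summing over blocks,*
$$\sum_Sq_S\le2\kappa q,\qquad\sum_S\ell_S\le2\kappa\ell,\qquad\sum_S|J^+|\min(1,\ell_S)\le4\kappa N_m.$$

*Proof.* The inequality $z^\top\Sigma^{-1}z\ge z_S^\top\Sigma_S^{-1}z_S$ gives $Y_S\preceq E_S-E_S\Sigma_S^{-1}E_S$. This proves the claims about $\hat Y_S$. Next,
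$$\sum_Sq_S\le\sum_S\operatorname{tr}(\Sigma-E)_S\le2\operatorname{tr}(\Sigma-E)\le2\kappa q.$$

Replace $P$ by $tP$ for $0<t\le1$. Along this path $t\,dE/dt=-Y$, so $t\,d\ell/dt=q$ and $t\,d\ell_S/dt=\operatorname{tr}\hat Y_S\le q_S$. Integrating the first sum bound against $dt/t$ gives the second.

If $q_S\le1/2$, then $\ell_S\le2q_S$, because $-\log(1-u)\le2u$ on $[0,1/2]$. Hence $\min(1,\ell_S)\le2q_S$ in all cases. The third sum is therefore at most $4\kappa km$, and it is also at most $n-k-1$. $\square$

### C.2 The Gain in One Block

**Lemma C.2.** *For every block and every $T\ge1$,*
$$\sum_{i\in J^+}g_i\le C\big[T\ell_S+|J^+|\min(1,\ell_S)\,T^{1-p}\big].$$

*Proof.* Put $\tilde P=E_S^{-1}-\Sigma_S^{-1}\succeq0$ and $P_d=\operatorname{diag}(\tilde P_{--},\tilde P_{++})$, so that $\tilde P\preceq2P_d$. Factor $(\mathbf I+P_d)^{-1}=FF^\top$, where $F$ is block diagonal, upper triangular on $J^-$, lower triangular on $J^+$, and has positive diagonal.

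Since $\|F\|_2\le1$, the matrix $\Delta=2\mathbf I-F-F^\top$ satisfies $0\preceq\Delta\preceq4\mathbf I$. Also,
$$\operatorname{tr}\Delta\le-2\sum_j\log F_{jj}=\log\det(\mathbf I+P_d)\le2\log\det(\mathbf I+\tilde P)\le2\ell_S.\tag{7}$$
Here we used that principal minors of $\mathbf I+\tilde P\succeq\mathbf I$ are at most its determinant, and that $\Sigma_S\succeq\mathbf I$.

Fix $i\in J^+$, and put $z=z_i=\Sigma_Sr_i(\Sigma)$ and $z'=Fz$. The set $S\setminus W_i$ consists of an initial segment of $J^-$ and the final segment of $J^+$ starting at $i$. Hence $z'$, like $z$, vanishes on $W_i$, and its $i$th entry is $F_{ii}s_i(\Sigma)$. By (1) and Cauchy–Schwarz,
$$F_{ii}^2e^{g_i}=\big(r_i(E)^\top z'\big)^2\le z'^\top\Sigma_S^{-1}z'+z'^\top\tilde Pz'.$$
Expanding around $z$ gives
$$z'^\top\Sigma_S^{-1}z'\le1+2(F_{ii}-1)+\|z'-z\|^2\le1+\|z'-z\|^2.$$
Moreover, $z'^\top\tilde Pz'\le2z'^\top P_dz'=2(\|z\|^2-\|z'\|^2)$. Since $\|z'-z\|^2+\|z\|^2-\|z'\|^2=z^\top\Delta z$, we obtain
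$$g_i\le2z_i^\top\Delta z_i-2\log F_{ii}.$$

Let $Z$ have columns $z_i$. By (7), $\sum_{i\in J^+} g_i\le2\operatorname{tr}(\Delta ZZ^\top)+2\ell_S$. We have $Z^\top Z\preceq\kappa G$, where $G$ is the matrix of Lemma B.2 for $E=\Sigma$. That lemma and (5) give
$$\operatorname{tr}(\Delta ZZ^\top)\le\kappa T\operatorname{tr}\Delta+C\|\Delta\|_2|J^+|T^{1-p}.$$
Now use $\operatorname{tr}\Delta\le2\ell_S$ and $\|\Delta\|_2\le\min(4,2\ell_S)$. $\square$

### C.3 Summation

For $i\le k+1$ we have $g_i=h_i$. For $i\in J^+$ we have both (4) and $g_i\le\ell_S$, so $g_i\le h_i+\min(\log\kappa,\ell_S)$. Lemma C.1 gives
$$g\le\ell+CN_m,$$
which proves the theorem when $\ell\ge N_m$.

Lemmas C.1 and C.2 also give $g\le C(T\ell+N_mT^{1-p})$ for every $T\ge1$. When $0<\ell<N_m$, choose $T=(N_m/\ell)^\alpha$ to obtain $g\le CN_m^\alpha\ell^{1-\alpha}$. When $\ell=0$, also $g=0$. $\square$

## D Proof of Theorem 3.3

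For $\lambda=0$, equation (3) and Theorem 3.2 show that every encoder satisfies
$$2(\mathcal L_0-\bar{\mathcal L})+(\beta-1)\ell\le g-\ell\le CN_m^\alpha\ell^{1-\alpha}.\tag{8}$$
At a global minimizer $\bar{\mathcal L}\le\mathcal L_0$, which proves (a). For (b), we may assume $N:=N_1\ge1$.

### D.1 The Data

We use the conformal map of the disk onto a region bounded by a hyperbola (see Kanas & Wiśniowska, 1999):
$$\chi(\zeta)=\cosh\Big(\alpha\log\frac{1+\sqrt\zeta}{1-\sqrt\zeta}\Big)=\sum_{j\ge0}\chi_j\zeta^j.$$
The expression is even in $\sqrt\zeta$, so it is holomorphic in the disk. Its coefficients are real, with $\chi_0=1$. It is $O(|1-\zeta|^{-\alpha})$ and hence belongs to the Hardy space $H^1$. For $0<|\theta|<\pi$,
$$\chi(e^{\mathrm i\theta})=\cos\varphi\cosh\tau\pm\mathrm i\sin\varphi\sinh\tau,\qquad\tau=\alpha\log\cot(|\theta|/4).$$

Let $X$ be the upper triangular $N\times N$ matrix with $X_{ij}=\chi_{j-i}$. Put $G=(X+X^\top)/2$ and $V=G/\cos^2\varphi$. These Toeplitz matrices have symbols $\chi$, $\operatorname{Re}\chi$ and $\nu=\cosh\tau/\cos\varphi>1$. Direct calculation gives
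$$|\chi-\nu|^2=\sin^2\varphi\,(\nu-1)(\nu+1).$$
By Cauchy–Schwarz on the circle, for all $a,b\in\mathbb R^N$,
$$|a^\top(X-V)b|^2\le\sin^2\varphi\;\big(a^\top(V-\mathbf I)a\big)\big(b^\top(V+\mathbf I)b\big).$$
There are therefore jointly Gaussian, centered vectors $\xi,\eta\in\mathbb R^N$ with
$$\operatorname{Cov}\xi=\tfrac12(V-\mathbf I),\qquad\operatorname{Cov}\eta=\tfrac12(V+\mathbf I),\qquad\mathbb E\,\xi\eta^\top=\tfrac12(X-V).$$
Their joint covariance is nonsingular, and their canonical correlations are at most $\sin\varphi$. For $e=\xi+\eta$,
$$\operatorname{Cov}e=G,\qquad\mathbb E\,e\xi^\top=\tfrac12(X^\top-\mathbf I),\qquad\mathbb E\,e\eta^\top=\tfrac12(X+\mathbf I).\tag{9}$$

Define $k+N$ coordinates as follows.

- Orthonormalize $\xi_N,\dots,\xi_1$, in this order, to obtain $y_N,\dots,y_1$.
- Orthonormalize $\eta_1,\dots,\eta_N$ to obtain $y_{k+1},\dots,y_{k+N}$.
- Let $y_{N+1},\dots,y_k$ be independent standard Gaussians.

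Their covariance has unit diagonal and spectrum in $[1-\sin\varphi,1+\sin\varphi]$. Its condition number is thus at most $\kappa$.

The window $W_{k+i}$ spans $\xi_i,\dots,\xi_N$, the independent coordinates, and $\eta_1,\dots,\eta_{i-1}$. By (9), $e_i$ has unit variance and is orthogonal to this window. It lies in the span of the window and $y_{k+i}$. Hence $e_i$ is, up to sign, the normalized residual of $y_{k+i}$.

The full vector $y$ consists of $\lfloor n/(k+N)\rfloor$ consecutive independent copies of this construction, padded with independent standard Gaussians. Considering the cases $N=k$ and $N=n-k-1$ gives $N\lfloor n/(k+N)\rfloor\ge(n-k-1)/4$. Therefore
$$m':=\min\{m,\lfloor n/(k+N)\rfloor\}\quad\text{satisfies}\quad m'N\ge N_m/4.\tag{10}$$

### D.2 One Latent for an Entire Copy

Fix $1\le d\le N$, and take $L=\lfloor N/d\rfloor$ consecutive groups $\mathcal G_1,\dots,\mathcal G_L$ of $d$ indices in $\{1,\dots,N\}$. Let $\bar e$ and $\bar\eta$ be the sums of $e_i$ and $\eta_i$ over $\mathcal G_j$.

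On $|\theta|\le\pi/d$, we have $|\sum_{l=1}^de^{\mathrm il\theta}|\ge2d/\pi$ and $\cot(|\theta|/4)\ge d$. Since $\operatorname{Re}\chi>0$,
$$\gamma:=\operatorname{Var}\bar e=\int_{-\pi}^{\pi}\Big|\sum_{l=1}^de^{\mathrm il\theta}\Big|^2\operatorname{Re}\chi\,\frac{d\theta}{2\pi}\ge\frac{2\cos\varphi}{\pi^2}\,d^{1+\alpha}.$$
By (9), $\operatorname{Cov}(\bar e,\bar\eta)=(\gamma+d)/2$, while $\operatorname{Var}\bar\eta\le(\gamma+d)/(2\cos^2\varphi)$.

Project $\bar\eta$ onto $\operatorname{span}\{y_{k+i}:i\in\mathcal G_j\}$ and normalize the result to obtain $u_j$. The discarded part involves only earlier groups, so it is orthogonal to $\bar e$. Consequently,
$$\sum_{i\in\mathcal G_j}\operatorname{Cov}(e_i,u_j)^2\ge\frac{\operatorname{Cov}(\bar e,u_j)^2}{d}\ge\frac{\gamma\cos^2\varphi}{2d}\ge c_0d^\alpha,\qquad c_0=\frac{\cos^3\varphi}{\pi^2}.\tag{11}$$

The $u_j$ are independent standard Gaussians. For signs $\varepsilon_j$, define the scalar latent
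$$x=\sum_{j=1}^L\varepsilon_j2^{(L-j)/2}u_j+w,\qquad w\sim\mathcal N(0,1).$$
Its variance is $2^L$, so $\ell=L\log2$. For $i\in\mathcal G_j$, the window $W_{k+i}$ determines $u_1,\dots,u_{j-1}$. Thus $\operatorname{Var}(x\mid y_{W_{k+i}})\le2^{L-j+1}$, and
$$g_{k+i}=-\log\Big(1-\frac{\operatorname{Cov}(x,e_i)^2}{\operatorname{Var}(x\mid y_{W_{k+i}})}\Big)\ge\frac{\operatorname{Cov}(x,e_i)^2}{2^{L-j+1}}.$$
Averaged over uniform signs, the last expression is at least $\frac12\operatorname{Cov}(u_j,e_i)^2$. By (11), some choice of signs gives $\sum_{i=1}^Ng_{k+i}\ge Lc_0d^\alpha/2$.

### D.3 The Lower Bound

Suppose $1<\beta\le c_0N^\alpha/4$, and take $d=\lceil(4\beta/c_0)^p\rceil\le N$. Assign one latent as above to each of $m'$ copies, and draw the remaining latents from the prior. The copies are independent, so $g\ge2\beta m'L$ and $\ell=m'L\log2$. By (10) and $L\ge N/(2d)$,
$$g-\beta\ell\ge\beta m'L\ge\frac{\beta N_m}{8d}\ge c_1N_m\beta^{1-p}$$
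for some $c_1=c_1(\kappa)>0$.

After whitening, this encoder belongs to the open set
$$\mathcal U=\big\{\bar{\mathcal L}<\mathcal L_0-\tfrac14c_1N_m\beta^{1-p}\big\}.$$
Hence $\mathcal U$ contains every global minimizer. It is invariant under alternating optimization, which never increases $\bar{\mathcal L}$. On $\mathcal U$, inequality (8) gives $\ell^{1-\alpha}\ge cN_m^{1-\alpha}\beta^{1-p}$. Since $(1-p)/(1-\alpha)=-p$, this proves (b). $\square$

## E Proof of Theorem 3.4

**Fixed points.** We first show that every encoder satisfies the scale-invariant bound
$$\operatorname{tr}\big(K(E)Y\big)\le(1+CN_1^\alpha)\,q.\tag{12}$$
The vectors $r_1,\dots,r_{k+1}$ are orthonormal for $E$, so they contribute at most $\operatorname{tr}(E^{-1}Y)=q$. If $N_1=0$, there are no other terms. Otherwise, (5) and Lemmas B.2 and C.1 bound the contribution of a block by
$$\operatorname{tr}\big(\hat Y_SE_S^{1/2}RR^\top E_S^{1/2}\big)\le Tq_S+\min(1,q_S)\operatorname{tr}(G-T)_+\le Cq_S\big(T+N_1T^{1-p}\big).$$
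Choose $T=N_1^\alpha$ and use $\sum_Sq_S\le2\kappa q$ to obtain (12).

At a fixed point, (2) gives $B=BEM$, and hence $P=PEM$ and $q=\operatorname{tr}(MY)$. Since $\operatorname{tr}Y\le\|\Sigma\|_2\,q$,
$$\beta q=\operatorname{tr}\big(K(E)Y\big)+2\lambda\operatorname{tr}Y\le\big(1+CN_1^\alpha+2\lambda\|\Sigma\|_2\big)q.$$
Under the hypothesis, $q=0$. Thus $B=0$, $A=0$ and $\Sigma_w=\mathbf I$.

**Convergence.** One round of updates is a continuous map on encoders. Because the encoder update is a unique minimizer, the round strictly decreases $\bar{\mathcal L}$ except at fixed points. The iterates stay in a compact sublevel set, and their losses converge. By continuity, a round does not decrease the loss at any limit point. Every limit point is therefore fixed, and equals $(0,\mathbf I)$.

**Rate.** By (2), $\Xi=\Sigma_w^{-1}B$ evolves as
$$\Xi_{t+1}=\Xi_tE_tM_t.\tag{13}$$
Apply (12) with $P=\epsilon uu^\top$ and let $\epsilon\to0$. This gives $\Sigma^{1/2}K(\Sigma)\Sigma^{1/2}\preceq(1+CN_1^\alpha)\mathbf I$. Hence $\Sigma^{-1/2}E_tM_t\Sigma^{1/2}$ converges to a matrix of norm less than one. By (13), $\Xi_t\Sigma^{1/2}$ decays exponentially, and so does $B_t$. $\square$

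**Proof of Remark 3.5.** For $k=0$ and $\Sigma$ with unit diagonal, the first claim of Lemma C.1 gives
$$\operatorname{tr}\big(K(E)Y\big)=\sum_i Y_{ii}/E_{ii}\le\sum_iq_{\{i\}}=\operatorname{tr}(\Sigma-E)\le\|\Sigma\|_2\,q.$$
Use this in place of (12). $\square$

## F Proof of Proposition 4.1

**Local stability.** Any $N$ consecutive coordinates are independent and standard, so $K(\Sigma)=\mathbf I$. By Appendix A,
$$\sum_i\log s_i(E)^2=\min_K\big[\operatorname{tr}(KE)-\log\det K\big]-n,$$
where $K$ ranges over admissible precisions. This smooth function has gradient $K(E)$. As the encoder tends to $(0,\mathbf I)$, it follows that
$$g=(1+o(1))\operatorname{tr}(\Sigma-E)\le(1+\varrho+o(1))\,q\le(1+\varrho+o(1))\,\ell.$$
Since $\beta>1+\varrho$, equation (3) shows that collapse is a strict local minimum.

Also $\|EK(E)\|_2/\beta\to(1+\varrho)/\beta<1$ as $P=\Xi^\top\Sigma_w\Xi\to0$. Every encoder update has $\Sigma_w\preceq\mathbf I$. Thus (13) contracts $\Xi$ at every step from nearby initializations, and (2) gives $B\to0$ and $\Sigma_w\to\mathbf I$.

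**Global minimizers.** For $\Lambda>1$, use the single latent
$$x=\sum_{j=1}^Na_jy_{N+j}+w,\qquad a_j^2=(\Lambda-1)\Lambda^{N-j},\qquad\operatorname{Var}w=1-\varrho^2,$$
and draw any other latents from the prior.

The window $W_{N+i}=\{i+1,\dots,N+i-1\}$ contains $y_{N+j}$ for $j<i$ and $y_j$ for $i<j\le N$. It is independent of $y_{N+i}$. Therefore
$$\operatorname{Var}(x\mid y_{W_{N+i}},y_{N+i})=(1-\varrho^2)\Lambda^{N-i},$$
and omitting $y_{N+i}$ from the conditioning adds $a_i^2$. Hence
$$g\ge N\log\Big(1+\frac{\Lambda-1}{1-\varrho^2}\Big),\qquad\ell\le N\log\Lambda-\log(1-\varrho^2).$$

By assumption, $\beta<(\kappa+1)^2/(4\kappa)=1/(1-\varrho^2)$. Choosing $\Lambda$ sufficiently close to $1$ makes $g-\beta\ell$ at least a positive multiple of $n$ for all large $n$. Whitening and (3) give the claimed loss gap. Inequality (8), with $N_m\le n$, then gives $I(x;y)\ge c'n$ at every global minimizer. $\square$
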